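# Nested Laminar Phases and Escape Times of Chaotically Perturbed Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiscale perturbed gradient descent (MPGD) drives each coordinate with its own intermittent chaotic map. As the step-size $1/m$ decreases, it approximates a stochastic differential equation (SDE) with $\alpha$-stable noise. We ask how long it takes to leave a well of the loss, at the weakest order of perturbation for which it can leave. The usual principle for heavy tails predicts $m^{1+J(\alpha-1)}$ steps, where $J$ is the least number of long laminar phases that can cause the exit. We obtain three results. (i) For generic losses, and with a dither of any polynomially small size, the exit time is $m^{\kappa(\alpha)+o(1)}$. The exponent $\kappa$ is a piecewise polynomial with integer coefficients, of degree at most the number of chaotic maps. (ii) The prediction holds under strong convexity but fails in general. In every dimension $d\ge2$, an open set of losses has $\kappa(\alpha)=\alpha^d$ although $J=2^d-1$. (iii) Among round quadratic wells of equal depth, the exponent increases with sharpness, whereas the limiting SDE leaves sharper wells sooner.

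## 1 Introduction

Training a model usually means minimizing an empirical risk $\mathcal R:\mathbb R^d\to\mathbb R$ with many local minima. Gradient descent with a small step-size stays in the basin where it starts. Lim, Wan and Şimşekli [LWŞ22] introduced *multiscale perturbed gradient descent* (MPGD):

$$x_{k+1}=x_k-\frac1m\nabla\mathcal R(x_k)-\frac{\mu}{m^{1/\alpha}}\,v_{1,k}\odot x_k+\frac{\sigma}{m^{1/\alpha}}\,v_{2,k},\qquad \alpha\in(1,2).\tag{1}$$

Each coordinate of $v_1$ and $v_2$ is a bounded observable of an independent intermittent orbit, and stays constant during long *laminar phases*. Building on [CFKM20, GM21], they showed that (1) converges on bounded time intervals to an SDE with $\alpha$-stable noise. They also showed that weak perturbations penalize the Hessian over a fixed number of steps. Neither result says how long weakly perturbed MPGD remains in a well.

For heavy-tailed noise without memory, this question is well understood. A Lévy-driven SDE exits by one big jump [IP06, Pav11]. When jumps are clipped, Wang and Rhee [WR23, WR26] prove that the exit takes about $m^{1+J(\alpha-1)}$ steps, where $J$ is the least number of jumps needed. Their latest result allows state-dependent noise. Queues fed by several heavy-tailed on–off sources obey a similar rule, with the exponent given by a cheapest set of sources [ZBM04].

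This rule can fail for MPGD, because a laminar phase has a duration. While it lasts, the algorithm descends a tilted loss, which may have minima that $\mathcal R$ does not have. These minima store the progress made so far, while other coordinates produce rare phases of their own. A phase of length $l$ appears once in about $l^\alpha$ steps. A phase long enough to move the iterate therefore appears once in $m^\alpha$ steps, a phase long enough to wait for those appears once in $m^{\alpha^2}$ steps, and so on.

Our contributions are the following.

- We prove that the exit time has an exponent, and that this exponent is a piecewise polynomial in $\alpha$ with integer coefficients (Theorem 4.1). The nondegeneracy assumption holds for generic losses (Proposition 4.1).
- We show that counting phases gives the right exponent under strong convexity (Theorem 4.2). For round quadratic wells, this reverses the preference for flat minima (Section 5.1).
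- We construct open sets of losses with exit time $m^{\alpha^d+o(1)}$ (Theorem 4.3). They attain the degree bound of Theorem 4.1.

The closest precedent that we know is due to Blanchet and Murthy [BM15]. In a two-server queue at a critical load, one huge job blocks a server while the other server fluctuates, and $\alpha^2$ appears in the tail exponent. The nesting found here needs no critical tuning and can have any depth. The equilibria of the tilted dynamics were noticed numerically in [GM21], as spurious peaks of the stationary density.

Our results concern exponents in fixed dimension, for symmetric perturbations. We do not compute prefactors.

## 2 Preliminaries and Technical Background

**Notation.** We write $L=\log m$. The relation $A\lesssim B$ means $A\le CL^CB$, with $C$ independent of $m$ and of any times, marks or conditioning involved. We write $A\approx B$ when both $A\lesssim B$ and $B\lesssim A$. Superscripts denote coordinates, and $e_i$ is the $i$th unit vector.

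**The Thaler map.** Let $\gamma=1/\alpha$ and
$$T(y)=\big(y^{1-\gamma}+(1+y)^{1-\gamma}-1\big)^{1/(1-\gamma)}\bmod 1.$$
This map has two full branches, on $[0,y^*]$ and $(y^*,1]$. Start from a uniform point, and cut the orbit into *blocks*, each ending with a visit to $(y^*,1]$. The map that advances the orbit by one block has full branches of length comparable to $l^{-1-\alpha}$, $l\ge1$. Its iterates have uniformly bounded distortion [Tha80, GM21]. Hence the block lengths $\ell_n$ satisfy

$$C^{-1}l^{-1-\alpha}\le\mathbb P(\ell_{n+1}=l\mid \ell_1,\dots,\ell_n)\le Cl^{-1-\alpha},\qquad n\ge0,\ l\ge1.\tag{2}$$

Give each block an independent fair sign. Let $\xi_k$ be the sign of the current block, multiplied by $(1-2^{1-\gamma})^{-1}$ at the last step of the block. Up to a positive constant $v(0)$, this is the observable of [LWŞ22] with skewness $\beta=0$. We call such a sequence a *source*. We use only (2), the independent signs and the boundedness of $\xi$.

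**The forest formula.** Consider a finite continuous-time Markov chain with killing, in which killing is accessible from every state. Weight each rooted spanning forest by the product of its edge rates and the killing rates of its roots. Edges point towards the roots.

The expected time spent at $b$, starting from $a$, is $Z_{ab}/Z$ [Cha82; FW12, Ch. 6]. Here $Z$ is the total weight of all forests. The numerator $Z_{ab}$ is the total weight of those in which $a$ has root $b$, with the killing rate of $b$ omitted.

## 3 MPGD at the Escape Threshold

In (1), take $\sigma=\sigma_0m^{\gamma-1}/v(0)$ and $\mu=\mu_0m^{\gamma-1}/v(0)$, with $\sigma_0>0$ and $\mu_0\ge0$. Since the sources are bounded, perturbations of smaller order never move the iterates out of a neighborhood of a nondegenerate minimum. We study

$$x_{k+1}=x_k-\frac1m\nabla\mathcal R(x_k)+\frac1m\sum_{i=1}^r\xi^i_k\,\nabla g_i(x_k)+m^{-K}\zeta_k.\tag{3}$$

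The $\xi^i$ are independent sources, and $g_i(x)=\sigma_0x^i$ and $g_{d+i}(x)=-\mu_0(x^i)^2/2$ for $i\le d$. We take $r=d$ if $\mu_0=0$, and $r=2d$ otherwise.

The last term is a dither. The $\zeta_k$ are independent of everything else and uniform on the unit ball, and $K\in[2,\infty]$. The choice $K=\infty$ is exactly MPGD. The dither serves only to dislodge the iterates from saddle points.

Let $\mathcal R$ be smooth, and let $D$ be a bounded open set with smooth boundary. We start at a local minimum $x_0=z_0\in D$ of $\mathcal R$, and set $\tau=\min\{k:x_k\notin D\}$.

For $u\in\{-1,0,1\}^r$, the *tilted loss* is $\mathcal R_u=\mathcal R-\sum_iu^ig_i$. A *word* is a finite sequence $w=(u_1,\dots,u_n)$ of such vectors. A *path* with word $w$ follows $\dot x=-\nabla\mathcal R_{u_j}(x)$ for a time $t_j\ge0$, for $j=1,\dots,n$ in turn. Its *pulses* are the maximal time intervals on which one coordinate of $u$ keeps one nonzero value. Let $J$ be the least number of pulses of a path from $z_0$ that leaves $\bar D$.

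Limits of paths may pass through critical points. An *arc* is the closure of a nonconstant orbit segment, possibly of infinite duration. A *broken path* with word $w$ is a finite concatenation of arcs that uses the letters of $w$ in order, each any number of times, possibly zero.

**Assumption 1.** (a) Every $\mathcal R_u$ has only nondegenerate critical points in $\bar D$, and none on $\partial D$.

Moreover, the following hold for every local minimum $z\in D$ of a tilted loss and every word $w=(u_1,\dots,u_n)$. All paths and broken paths here start at $z$ and have word $w$.

(b) If a broken path in $\bar D$ reaches $\partial D$, then some path leaves $\bar D$.

(c) If a broken path in $\bar D$ ends at a local minimum $z'$ of $\mathcal R_{u_n}$, then some path ends in the basin of $z'$ for $\mathcal R_{u_n}$.

## 4 Theoretical Analysis

### 4.1 The Escape Exponent

**Theorem 4.1 (Escape exponent).** *Suppose that Assumption 1 holds, that $z_0$ is the only local minimum of $\mathcal R$ in $D$, and that $J<\infty$. There is a continuous function $\kappa$ on $(1,2)$ such that, for every $\alpha$ and every finite $K$,*

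$$\frac{\log\mathbb E\tau}{\log m}\to\kappa(\alpha),\qquad \frac{\log\tau}{\log m}\to\kappa(\alpha)\ \text{ in probability}.$$

*Every compact subinterval of $(1,2)$ splits into finitely many intervals on which $\kappa$ is a polynomial with integer coefficients and degree at most $r$. Moreover,*
$$\alpha\le\kappa(\alpha)\le1+J(\alpha-1).$$
*If all critical points of the tilted losses in $D$ are local minima, the same holds for $K=\infty$.*

The proof gives a finite recursion for $\kappa$. The loss enters it only through the list of words, of bounded length, that lead from one tilted minimum to another or out of $D$.

**Proposition 4.1 (Genericity).** *Fix $d\ge2$, $D$, $\sigma_0$ and $\mu_0$. Assumption 1 holds for a residual set of losses in $C^\infty(\mathbb R^d)$.*

### 4.2 Convex Losses

Under strong convexity the iterates forget their past within $O(m)$ steps, so nothing can be stored.

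**Theorem 4.2 (Fewest pulses).** *Suppose that every $\mathcal R_u$ is strongly convex, that Assumption 1 holds, and that $J<\infty$. Then $\kappa(\alpha)=1+J(\alpha-1)$, for every $K\in[2,\infty]$.*

### 4.3 Nested Escape

**Theorem 4.3 (Nested pulses).** *Let $d\ge2$, $\sigma_0=1$ and $\mu_0=0$. There are a domain $D$ and a nonempty $C^2$-open set of smooth losses with the following properties. Each loss has exactly one critical point in $\bar D$, a nondegenerate minimum, and has $J=2^d-1$. For every $\alpha\in(1,2)$ and $K\in[2,\infty]$,*
$$\frac{\log\tau}{\log m}\to\alpha^d\quad\text{in probability}.$$

By Proposition 4.1, this open set contains losses covered by Theorem 4.1, so the degree bound is attained. The functions $\alpha^d$ and $1+(2^d-1)(\alpha-1)$ agree at $\alpha=1$ and $\alpha=2$, and the first is strictly smaller in between. For $d=10$ and $\alpha=1.2$, they are about $6.2$ and $205.6$.

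## 5 Examples

### 5.1 Round Quadratic Wells

Let $\mu_0=0$, $\mathcal R(x)=a|x|^2/2$ and $D=\{\mathcal R<\Delta\}$. Suppose that $2a\Delta/\sigma_0^2$ is less than $d$ and is not an integer. Each tilted flow moves along straight lines towards $\sigma_0u/a$. Thus a word can lead to $\partial D$ exactly when one of its letters has $|u|^2>2a\Delta/\sigma_0^2$, and it then leads out of $\bar D$. Assumption 1 follows, and Theorem 4.2 gives

$$\kappa(\alpha)=1+(\alpha-1)\left\lceil 2a\Delta/\sigma_0^2\right\rceil .$$

At fixed depth $\Delta$, the exponent increases in steps with the sharpness $a$. For the limiting SDE with small $\sigma$, the mean exit time is asymptotically proportional to $\sigma^{-\alpha}(\Delta/a)^{\alpha/2}$ [Pav11], which decreases with $a$. In this regime, MPGD and its SDE limit rank these wells in opposite orders.

### 5.2 Competing Exits

The exponent need not be a single polynomial. Remark G.1 gives a well in $\mathbb R^4$ with two exits and exponent $\min\{\alpha^3,\,4\alpha-3\}$. The two branches cross at $\alpha=(\sqrt{13}-1)/2$.

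## 6 Conclusion

The escape time of weakly perturbed MPGD depends on the minima of all its tilted losses. They let laminar phases cooperate across different polynomial time scales, and each level of nesting can multiply the exponent by $\alpha$. We leave open the prefactors, the limiting law of the rescaled exit time, and whether Theorem 4.1 needs the dither when saddles are present.

# Appendix

## A Overview

Section B collects estimates on the sources and the iterates. Section C proves Theorem 4.1 by comparison with a Markov chain, whose exponent is computed in Section D. Sections E, F and G prove Proposition 4.1, Theorem 4.2 and Theorem 4.3.

**Notation.** Throughout, $m$ is large and
$$l_0=m/L^4,\qquad h=\lceil mL^2\rceil,\qquad \delta=m^{1-\alpha}.$$

## B Additional Technical Background

### B.1 Pulses and marks

A *pulse* of a source is a block longer than $l_0$. The source is *on* during its pulses and *off* otherwise. Let $u^i(k)$ be the sign of the current pulse of source $i$, or $0$ if the source is off.

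We represent the power law (2) as a mixture of exponentials, a standard device in queueing theory [FeW98]. A pulse of length $l$ independently receives a dyadic *mark* $\lambda=2^{-j}\le1/h$, with probability proportional to $\lambda^{1+\alpha}e^{-\lambda l}$. The normalizing sum is comparable to $\max(h,l)^{-1-\alpha}\approx l^{-1-\alpha}$. So, given the earlier blocks and marks, a new block has length $l>l_0$, mark $\lambda$ and a prescribed sign with probability

$$\approx\lambda^{1+\alpha}e^{-\lambda l}.\tag{4}$$

The *history* contains the past dither variables and the following information. When a block starts, we reveal its sign, together with its mark if it is a pulse and its length otherwise. The length of a pulse is revealed when it ends. At each step we inspect the sources one at a time, first for the end of a block and then for the new block. This orders simultaneous switches. Given the history at a stopping time, the sources remain independent.

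Let $S_0=0$. Let $S_{n+1}$ be the first time at which a pulse has occurred since $S_n$ and all sources have been off for the last $h$ steps. We call $[S_n,S_{n+1}]$ a *cycle*.

**Lemma B.1.** *Let $t_*=cl_0^\alpha\approx m^\alpha$, with $c$ small. Conditionally on the history, the following hold.*

1. *A running pulse with mark $\lambda$ has remaining life $t$ with probability $\lesssim\lambda e^{-\lambda t}$. The reverse bound holds for $t>l_0$.*
2. *An off source starts a pulse with mark $\lambda$ at its next inspection with probability $\lesssim\lambda^\alpha$. It stays off for $t_*$ steps with probability at least $1/2$. If $I$ is an interval within those steps and $|I|\ge m/L$, its next pulse starts in $I$, with prescribed sign and mark $\lambda$, with probability $\gtrsim|I|\lambda^\alpha$.*
3. *For a given future interval $I$ with $|I|\le m$, the bound*
$$\Big|\sum_{k\in I}\big(\xi^i_k-u^i(k)\big)\Big|\le m/L\quad\text{for all } i\tag{5}$$
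*fails with probability $O(e^{-cL^2})$.*
4. *Given the history at $S_n$, the next cycle has mean length $\lesssim m^\alpha$. Its length is at least $t_*$ with probability at least $2^{-r}$.*

*Proof.* Part 1 and the first claim of Part 2 follow from (4). Each new block is a pulse with probability at most $Cl_0^{-\alpha}$, which gives the second claim.

For the third claim, the source stays off until $I$ with probability at least $1/2$. Its current block then ends within $l_0$ steps. Block lengths have bounded conditional means. So, with probability at least $1/2$, the next $c'|I|$ blocks contain no pulse and have total length at most $|I|/2$. Summing, over these blocks, the probability of being the first pulse and having the required sign and mark proves the claim.

For Part 3, condition on all block lengths. The new blocks that are not pulses contribute independent signs, with weights whose squares sum to at most $Cl_0m$. The current block and the last steps of pulses contribute $O(l_0+L^4)$. Hoeffding's inequality gives the bound.

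For Part 4, the lower bound follows from Part 2, as does a mean wait $\lesssim m^\alpha$ for the first pulse. Let $Y$ be the remaining length of the cycle. That period is covered by its pulses, each extended by $h$ steps. The first extended pulse has mean length at most $Ch$. At each step, newly started ones add at most $Chl_0^{-\alpha}=o(1)$ in conditional mean. Hence
$$\mathbb E(Y\wedge t)\le Ch+o(1)\,\mathbb E(Y\wedge t)$$
for all $t$, and $\mathbb EY\le 2Ch$. ∎

### B.2 Following the tilted flows

Call a time interval *regular* if (5) holds for all its subintervals of length at most $m$.

**Lemma B.2.** *On a regular interval before $\tau$, the iterates follow the path driven by $u(\cdot)$, in time $k/m$, with error $o(1)$ over any $O(m)$ steps. Under Assumption 1(a), the following also hold.*

1. *Suppose that $m\to\infty$ along regular intervals before $\tau$ on which $u(\cdot)$ runs through a fixed word. Then any limits of the initial and final iterates are joined by a broken path in $\bar D$ with that word.*
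2. *An iterate within $o(1)$ of a local minimum of $\mathcal R_u$ remains so while $u$ is unchanged and the interval is regular.*
3. *Let $K<\infty$, or let all tilted critical points in $D$ be minima. Fix a future window of $h$ steps. Outside an event of conditional probability $O(e^{-cL^2})$, if $u$ is constant there and the iterates stay in $D$, they end within $o(1)$ of a local minimum of $\mathcal R_u$.*

*Proof.* The increments of $x_k$ are $O(1/m)$. Summation by parts and (5) give
$$\frac1m\sum_k\big(\xi_k^i-u^i(k)\big)\nabla g_i(x_k)=O(1/L)$$
over $O(m)$ steps. The dither contributes $O(1/m)$. Gronwall's inequality proves the first claim, and local contraction gives Part 2.

Fix $u$. Over $m$ steps, $\mathcal R_u(x_k)$ drops by a definite amount unless $x_k$ is near a critical point, and it can rise only within $o(1)$ of one. Fix a small radius $\rho$. A trajectory that passes sufficiently close to a critical point and then leaves its $\rho$-ball has fallen below the critical value, and cannot come that close again. Thus all but $O(m)$ steps belong to a bounded number of uninterrupted stays in these balls. Applying Arzelà–Ascoli to the passages between them, and letting $\rho\to0$, gives Part 1.

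For Part 3, it remains to exclude a stay of $ch$ steps in the ball around a critical point that is not a minimum. We use the coupling argument of [JGN+17]. Condition on the sources and on every dither variable except the first one of the stay.

Let $H$ be the Hessian of $\mathcal R_u$ at the critical point. If two trajectories stay in the ball, their difference is multiplied every $m$ steps by $e^{-H}+O(\rho)+o(1)$, again by (5) and summation by parts. For small $\rho$, these matrices preserve and expand an unstable cone. The dither values that permit the stay therefore meet each line parallel to an unstable eigenvector in a set of diameter $O(m^Ke^{-c'L^2})$. Fubini's theorem and a union bound over starting times finish the proof. ∎

## C The Escape Exponent: Proof of Theorem 4.1

### C.1 The reference chain

Fix large integers $N$ and $\Theta$. A *label* is a sequence $(z;u_0,\dots,u_n)$ with $n\le N$. Here $z\in D$ is a local minimum of $\mathcal R_{u_0}$, and consecutive letters differ by one source switching on or off. The label is:

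- *settled* if $n=0$;
- *escaping* if a path from $z$ with word $(u_1,\dots,u_n)$ leaves $\bar D$;
- *terminal* if it is escaping or $n=N$.

A *state* is a label together with a mark in $[m^{-\Theta},1/h]$ for each source that is on in $u_n$. Let $o$ be the state $(z_0;0)$.

From a nonterminal state, the *reference chain* has the following transitions.

- An off source switches on, with a given sign and mark $\lambda$, at rate $\lambda^\alpha$. The new letter is appended to the label.
- A source with mark $\lambda$ switches off at rate $\lambda$. The new letter is appended to the label.
- If $n\ge1$, the label becomes $(z';u_n)$ at rate $1/m$, for each local minimum $z'$ of $\mathcal R_{u_n}$ whose basin contains the end of a path from $z$ with word $(u_1,\dots,u_n)$.

At least one such $z'$ exists. Indeed, continue any path by the last flow, and then along unstable orbits, down to a minimum. This broken path stays in $D$ by Assumption 1(b), so Assumption 1(c) applies.

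**Proposition C.1.** *There is a continuous piecewise polynomial $\kappa$, of the form stated in Theorem 4.1, with the following property. Any chain with these transitions, and with rates $\approx$ the reference rates, goes from $o$ to a terminal label before returning to $o$ with probability $\approx m^{\alpha-\kappa(\alpha)}$.*

We prove this in Section D. The freedom in the rates is needed because the actual process is not Markov in these states.

### C.2 Comparison with MPGD

**Lemma C.1.** *Let $N$ and $\Theta$ be large enough. Suppose that $\tau>S_n$ and $x_{S_n}$ is within $o(1)$ of $z_0$. Then the conditional probability of $\tau\le S_{n+1}$ is $\approx m^{\alpha-\kappa}$. Moreover, $m^{\alpha-\kappa}\gtrsim\delta^{J-1}$.*

*Proof.* **Step 1: recording states.** Starting from $o$, append a letter at each switch and record the marks. If the label is unsettled and $h$ steps pass without a switch, replace it by the settled label of the minimum near the iterate. Stop at a terminal label or on returning to $o$.

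Declare a *failure* if a mark below $m^{-\Theta}$ is drawn, if the conclusion of Lemma B.2(3) fails, or if the interval since the last entry to a settled state is not regular. Before a failure, Lemma B.2 and Assumption 1 imply two facts. The iterates stay in $D$ while the label is nonterminal, and every recorded transition is a transition of the reference chain. At a failure, we continue the record using the reference chain in place of MPGD.

**Step 2: short sequences of transitions.** Let $p(a,b)$ be the jump probabilities of the reference chain. Consider an allowed sequence $a_0,\dots,a_j$, with $a_0$ settled and $a_1,\dots,a_{j-1}$ unsettled. Necessarily $j\le N+1$. We claim that, given the history on entering $a_0$,

$$\mathbb P(\text{the record follows }a_0,\dots,a_j)\approx\prod_{i=1}^jp(a_{i-1},a_i).\tag{6}$$

Let $\Lambda(a)$ be the total reference rate at $a$. For unsettled states, $\Lambda(a)\approx1/m$. For settled states it is $\approx$ the sum of the marks, plus $m^{-\alpha}$ if some source is off. By Lemma B.1, the actual mean holding time is $\lesssim1/\Lambda(a)$, and each switch has probability per step $\lesssim$ its reference rate. Settling transitions have $p(a,b)\approx1$, and a failure adds at most $p(a,b)$ to any transition probability. This proves the upper bound.

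For the lower bound, let $t$ be the smallest of the reciprocal marks at $a_0$ and, if some source is off, $t_*$. Then $t\ge h$ and $t\approx1/\Lambda(a_0)$. Require the first switch to be the prescribed one and to occur in $[t/2,t]$. By Lemma B.1, this has probability $\gtrsim p(a_0,a_1)$.

Next fix durations $t_i>0$. Require each later switch to be the prescribed one, and to occur $mt_i$ steps after its predecessor, within a tolerance of $m/L$. Each requirement has conditional probability $\gtrsim$ the corresponding jump probability. Finally, require $h$ steps without a switch, which has probability $\gtrsim1$.

If $a_j$ is settled, choose the $t_i$ so that the path ends in the required basin. They can be taken positive because this is an open condition. Lemma B.2 then shows that the record follows the sequence. Failures on this event have superpolynomially small probability and do not affect the bound. This proves (6).

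If $a_j$ is escaping, choose the $t_i$ so that the path leaves $\bar D$. The lower bound in (6) then also holds with the extra requirement that MPGD exits during the cycle.

**Step 3: an equivalent Markov chain.** We cannot multiply (6) along the whole record, whose length is unbounded. Instead, let $E(a,b)$ be the expected number of recorded transitions from $a$ to $b$, and let $E(a)=\sum_bE(a,b)$. These are finite by Lemma B.1(4). Decomposing according to the last settled state and the sequence followed since then, (6) gives
$$E(a,b)\approx E(a)\,p(a,b).$$

The Markov chain with jump probabilities $E(a,b)/E(a)$ has the same expected transition counts as the record. Indeed, both sets of counts solve the same balance equations, which have a unique solution for a finite absorbing chain. By Proposition C.1, the record reaches a terminal label with probability $\approx m^{\alpha-\kappa}$.

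**Step 4: removing the truncations.** Take $N>2J$, and follow an escaping word with $J$ pulses, all with the largest mark. Each on-switch after the first has jump probability $\approx\delta$, and every other switch has jump probability $\approx1$. Thus $m^{\alpha-\kappa}\gtrsim\delta^{J-1}$.

By Lemma B.1, a mark below $m^{-\Theta}$ appears during the cycle with probability $\lesssim m^{\alpha(1-\Theta)}$. The cycle exceeds $m^{J+3}$ steps with probability $o(m^{-J})$. Within that time, the other failures have superpolynomially small probability. A label with $n=N$ requires at least $(N-r)/2$ pulses to start within $Nh$ steps, which has probability $\lesssim m^{J+3}\delta^{(N-r)/2}$.

Choose $N$ and $\Theta$ so that all these probabilities are $o(m^{-J})$. One choice works for all $\alpha$ in a compact interval.

An exit requires a failure or a terminal label, which gives the upper bound. Summing the last observation of Step 2 over visits to settled states shows that the exit probability is $\gtrsim$ the probability of reaching an escaping label without failure. This gives the lower bound. ∎

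### C.3 Completion of the proof

Put $p=m^{\alpha-\kappa}$. By Lemmas B.1(4) and B.2(3), a cycle without an exit ends within $o(1)$ of $z_0$, except with conditional probability $o(m^{-J})$. This holds wherever in $D$ the cycle started. Hence any two consecutive cycles produce an exit with conditional probability $\gtrsim p$. Lemma B.1(4) gives
$$\mathbb E\tau\lesssim m^\alpha/p=m^\kappa.$$

Conversely, $\mathbb P(\tau\le S_n)\lesssim np$. If $\kappa>\alpha$, take $n=\lfloor m^{-\varepsilon}/p\rfloor$ with $0<\varepsilon<\kappa-\alpha$. With probability tending to one, $\tau>S_n\ge cnt_*\approx m^{\kappa-\varepsilon}$. If $\kappa=\alpha$, then with probability tending to one the first $m^{\alpha-\varepsilon}$ steps are regular and contain no pulse, so they contain no exit.

These bounds and Markov's inequality give both limits. The bounds on $\kappa$ follow from $\delta^{J-1}\lesssim p\lesssim1$. ∎

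## D Polynomial Structure: Proof of Proposition C.1

Replace each terminal label by $(*;u)$, where $u$ is its last letter, and let the sources keep switching from these labels. We need the probability of reaching $(*;0)$ before returning to $o$. Write $q(a,b)$ for the rates. Note that $\sum_\lambda\lambda^{\alpha-1}\approx\delta$.

Let $B$ be a set of sources, with fixed signs and marks, and let $\lambda_B$ be the largest of these marks. Let $X_B$ be the set of states in which these sources are on with these signs and marks. Let $O_B\subset X_B$ be the states in which all other sources are off. The size of $O_B$ is bounded independently of $m$.

Let $H_B$ be the matrix of expected occupation times before leaving $X_B\setminus O_B$. For $B\ne\emptyset$, let $G_B$ be the corresponding matrix for $X_B$.

Let $\mathcal P_j$ be the set of values at $\alpha$ of integer polynomials of degree at most $j$. A *denominator of degree $j$* is a finite sum
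$$F(\lambda)=\sum_nm^{-V_n}\lambda^n$$
such that the $V_n$ and the break points of $\theta\mapsto\min_n(V_n+n\theta)$ belong to $\mathcal P_j$.

Call a function of finitely many marks *$j$-tame* if it is $\approx$ a fixed finite expression made of sums, products and summations over marks, applied to the factors
$$0,\quad1,\quad m^{-1},\quad\lambda,\quad\lambda^\alpha,\quad1_{\{\lambda=\lambda'\}},\quad1/F\big(\max(\lambda_1,\dots,\lambda_s)\big).$$
Here $F$ is a denominator of degree $j$, and none is allowed if $j=-1$. The expression must be the same for all chains covered by Proposition C.1.

We show by induction on $j=r-|B|$ that the entries of $G_B$, for fixed labels, are $j$-tame. Steps 1 and 2 also apply to $B=\emptyset$.

**Step 1: $H_B$ is $(j-1)$-tame.** If $j=0$, then $H_B=0$. Otherwise, divide the time spent in $X_B\setminus O_B$ into *stages*. At the start of a stage, take the least source $i\notin B$ that is on, and wait until the chain leaves $X_{B\cup\{i\}}$. The occupation times during any fixed number of stages are sums of products of the matrices $G_{B\cup\{i\}}$ and switching rates. They are $(j-1)$-tame by induction.

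A stage has mean duration $\lesssim1/\lambda_i$, so the pulses started during it have total mean lifetime $\lesssim\delta/\lambda_i$. Source $i$ switches off at rate $\lesssim\lambda_i$. Therefore it does so while one of these new pulses is running with probability $\lesssim\delta$. In every other case, the chain leaves $X_B$ or ends the stage with fewer sources on. Hence more than $nr$ stages occur with probability $\lesssim\delta^n$, and the later stages contribute $\lesssim m^\Theta\delta^n$ to $H_B$.

On the other hand, each nonzero entry $H_B(a,b)$ is at least $m^{-C}$. To see this, take a route from $a$ to $b$, and keep track only of the label and the set of sources that have already switched. Erase the loops in this finite description. For each source that switches and is on at $b$, give its last on-switch the mark required by $b$. The new route has bounded length, and each of its jumps has probability $\gtrsim m^{-2\Theta}$.

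Thus a bounded number of stages accounts for at least half of every entry of $H_B$.

**Step 2: the rates on $O_B$.** Watch the chain only while it is in $O_B$, and kill it when it leaves $X_B$. Its jump rates are
$$q_B(a,b)=q(a,b)+(qH_Bq)(a,b),\qquad a\ne b,$$
which are $(j-1)$-tame. Let $q_B^\circ$ be their values when every mark in $B$ is the smallest allowed mark, which is $\approx m^{-\Theta}$. We claim that each nonzero $q_B^\circ(a,b)$ is $\approx m^{-e(a,b)}$, with $e(a,b)\in\mathcal P_j$.

For $j=0$ we have $e(a,b)=1$. For $j\ge1$, write the marks as $m^{-\theta}$. There are $O(L)$ marks, and their exponents come within $O(\log L/L)$ of every point of $[1,\Theta]$. Each sum is therefore $\approx$ its largest term. After identifying marks that are constrained to be equal, $e(a,b)$ is the minimum of finitely many piecewise affine functions on cubes $[1,\Theta]^s$.

These functions are affine on the cells cut out by the hyperplanes $\theta_i=\theta_{i'}$ and $\theta_i=c$, where $c$ is a break point of one of the denominators. A minimum is attained at a vertex of a cell. There each coordinate is $1$, $\Theta$ or a break point, and so lies in $\mathcal P_{j-1}$. The factors $\lambda^\alpha$ then have exponents in $\mathcal P_j$, and all other factors have exponents in $\mathcal P_{j-1}$. This proves the claim.

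**Step 3: the new denominator.** Let $B\ne\emptyset$. An excursion from $O_B$ is covered by the pulses started during it. If its first pulse has mark $\lambda$, its mean length $M$ satisfies $M\lesssim1/\lambda+\delta M$, so $M\lesssim1/\lambda$. Excursions during which a source in $B$ switches off thus occur at rate $\lesssim\delta\lambda_B$. Adding the direct switches, every state of $O_B$ has killing rate $\approx\lambda_B$.

Apply the forest formula on $O_B$. Its numerators are $(j-1)$-tame, and its denominator is
$$Z\approx\sum_{\text{forests}}\lambda_B^{\#\text{roots}}\prod_{\text{edges}}q_B(a,b).$$

Since $q_B$ is tame, we may evaluate this using the exact reference rates. The marks in $B$ then affect an excursion only by killing it. Coupling the killing clocks gives $0\le q_B^\circ-q_B\lesssim\delta\lambda_B$, and so
$$q_B+\lambda_B\approx q_B^\circ+\lambda_B.$$
Adding $\lambda_B$ to every edge rate changes the forest sum by only a bounded factor, because deleting an edge creates one more root. We may therefore replace $q_B$ by $q_B^\circ$, and obtain
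$$Z\approx F(\lambda_B)=\sum_nm^{-V_n}\lambda_B^n.$$
Here $V_n\in\mathcal P_j$ is the least sum of the $e(a,b)$ over forests with $n$ roots. The term is omitted if no such forest exists.

The sequence $V_n$ is convex. This is classical [FW12, Ch. 6], and the proof is short. Take optimal forests with $n-1$ and $n+1$ roots. Some tree of the second contains no root of the first. Exchange between the two forests the outgoing edges of the vertices of that tree. Both that vertex set and its complement are closed under the edges of the second forest, so no cycle arises. Both new forests have $n$ roots, whence $2V_n\le V_{n-1}+V_{n+1}$.

The break points are thus among the differences $V_n-V_{n+1}\in\mathcal P_j$. So $F$ is a denominator of degree $j$, and the occupation matrix $G_B^O$ on $O_B$ is $j$-tame. Decomposing at the first and last visits to $O_B$, with matrices extended by zero, gives
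$$G_B=H_B+(I+H_Bq)\,G_B^O\,(I+qH_B).$$
This completes the induction.

**Step 4: the empty set.** By Step 2, the chain watched on $O_\emptyset$ has rates $\approx m^{-e(a,b)}$ with $e(a,b)\in\mathcal P_r$. Every return to $o$ is a settling transition from another state of $O_\emptyset$, so this chain sees all returns. Kill it when it enters $o$ or $(*;0)$. By the forest formula, the required probability is a ratio of sums of products of these rates. It is therefore $\approx m^{\alpha-\kappa}$ with $\kappa\in\mathcal P_r$.

On a compact interval of $\alpha$, the same truncations can be used throughout. By induction, all exponents above are continuous in $\alpha$ and take their values from a finite list of integer polynomials. Distinct polynomials meet finitely often, so $\kappa$ has finitely many polynomial pieces. ∎

## E Genericity: Proof of Proposition 4.1

Condition (a) is open and dense. We first show that, for a dense set of losses, distinct tilts also share no critical point and no orbit segment.

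For $u\ne u'$, the field $f=\nabla(\mathcal R_u-\mathcal R_{u'})$ is affine, not identically zero, and independent of $\mathcal R$. Its zeros lie in a hyperplane. A common critical point must lie in this hyperplane, which imposes $d+1$ conditions on the jet of $\mathcal R$.

For a common orbit segment there are two cases. If it lies in the hyperplane, the equation of the hyperplane vanishes with all its derivatives along $\nabla\mathcal R_u\ne0$. Otherwise, part of the segment is an integral curve of $f\ne0$. A component of $\nabla\mathcal R_u$ normal to $f$ then vanishes with all its derivatives along $f$.

In both cases, each successive condition involves a new highest derivative of $\mathcal R$, so $d+1$ of them define a set of jets of codimension $d+1$. By Thom's jet transversality theorem, generic losses avoid these sets.

Under (a), the minima vary continuously with $\mathcal R$. For fixed $z$, $w$ and $z'$, the hypotheses of (b) and (c) are closed conditions, by the compactness argument of Lemma B.2(1). Their conclusions are open conditions. There are countably many cases. By Baire's theorem, it suffices to take a loss in the dense set above that satisfies a hypothesis, and perturb it to satisfy the conclusion.

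Choose a broken path for that hypothesis with the fewest arcs. Two arcs of the same tilt share no regular point, since otherwise we could shorten the broken path. Arcs of different tilts intersect in relatively nowhere dense sets. So each arc crosses a small ball that meets no other arc and contains no tilted critical point. Choose these balls disjoint.

Each junction can be replaced by an arbitrarily close path of finite duration, running from one ball to the next:

- If the junction is regular for the outgoing tilt, switch just before it on the incoming arc.
- If it is regular for the incoming tilt, switch just after it on the outgoing arc, and flow backwards with the incoming tilt.
- If it is critical for both, the tilts coincide. The Hartman–Grobman theorem gives an orbit passing close to both arcs.

The first arc leaves $z$ in finite time, since $z$ is critical only for the tilt of which it is a minimum. For (c), stop the last arc near $z'$. For (b), flow backwards from a point just outside $\bar D$.

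It remains to join two nearby orbits of one tilt inside each ball, which we do as in [Sma61]. Interpolate between them by a smooth curve $\eta$. The component $\nu$ of $\nabla\mathcal R_u$ normal to $\eta$ is $C^\infty$-small and vanishes near the ends. In tubular coordinates $x=\eta(t)+y$, subtract from $\mathcal R$ the function $\langle\nu(t),y\rangle$, multiplied by a fixed cutoff in $y$. Then $\eta$ is an orbit, and the perturbation is small and supported in the ball. The resulting path satisfies the conclusion. ∎

## F Convex Losses: Proof of Theorem 4.2

Theorem 4.1 applies for every $K$ and gives the upper bound on $\kappa$.

Paths with fewer than $J$ pulses are described by finitely many words. By compactness and Assumption 1(b), those starting at $z_0$ stay a positive distance from $\partial D$. By strong convexity, two paths driven by the same $u(\cdot)$ approach each other at a uniform exponential rate. Hence there is $C$ such that an exit at time $k$, on a regular interval, requires at least $J$ pulses to meet $[k-Cm,k]$.

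Let $k'$ be the latest start among $J$ such pulses. The other $J-1$ all meet $[k'-Cm,k']$. By (2) and independence, distinct pulses with prescribed sources, starts and lengths $l_i$ all occur with probability at most

$$\prod_iCl_i^{-1-\alpha}.\tag{7}$$

Summing over lengths and positions gives a factor $\lesssim m^{-\alpha}$ for the last pulse. Each other pulse gives
$$\sum_{l>l_0}(l+Cm)\,Cl^{-1-\alpha}\lesssim\delta.$$
Thus $\mathbb P(\tau\le t)\lesssim tm^{-\alpha}\delta^{J-1}+e^{-cL^2}$ for polynomially bounded $t$, and $\kappa\ge1+J(\alpha-1)$. ∎

## G Nested Escape: Proof of Theorem 4.3

### G.1 A valley with gates

Define lists of vectors in $\{-1,0,1\}^d$ by concatenation:
$$W_0=(0),\qquad W_i=(0,\ W_{i-1}+e_i,\ 0,\ W_{i-1}-e_i,\ 0).$$
Let $(b_1,\dots,b_n)=W_{d-1}+e_d$. For $d=2$, this list is $(e_2,\,e_2+e_1,\,e_2,\,e_2-e_1,\,e_2)$.

We call the $b_j$ *gates*. A vector $u$ *opens* $b_j$ if it agrees with every nonzero coordinate of $b_j$. The quantity $\langle b_j,u\rangle-|b_j|_1+\frac12$ equals $\frac12$ if $u$ opens $b_j$, and is at most $-\frac12$ otherwise.

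Choose smooth functions $b(s)\in\mathbb R^d$ and $\phi(s)\in\mathbb R$ as follows.

- For $|s-j|\le\frac14$, the pair $(b,\phi)$ equals $(b_j,|b_j|_1-\frac12)$.
- Between these intervals, it is a convex combination of the two neighboring values. It is constant for $s\ge n$.
- For $s\le1$, we have $b=e_d$ and $\phi$ is nondecreasing, with $\phi(s)=s$ for $s\le\frac14$.

Write $b(s)=(\Gamma'(s),1)$ with $\Gamma(0)=0$. For $x=(x',s)\in\mathbb R^{d-1}\times\mathbb R$, let $\omega=x'-\Gamma(s)$. For a large constant $A$, set
$$\mathcal R(x)=\int_0^s\phi+\frac A2|\omega|^2,\qquad D=\{(s+2)(s-n-1)+|\omega|^2<0\}.$$
The only critical point is the origin, which is a nondegenerate minimum.

Along any path,
$$\dot x'=-A\omega+u',\qquad\dot s=-\phi(s)+A\langle\omega,\Gamma'(s)\rangle+u^d,$$
where $u=(u',u^d)$. Hence $\frac12\frac{d}{dt}|\omega|^2\le-A|\omega|^2+C|\omega|$. So $|\omega|=O(1/A)$, and $\dot s$ is bounded uniformly in $A$.

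Let $\Phi'=1+|\Gamma'|^2$, and define the *position* $\psi=s+O(1/A)$ by $\Phi(\psi)=\Phi(s)+\langle\Gamma'(s),\omega\rangle$. Differentiating,

$$\Phi'(\psi)\dot\psi=\dot s+\langle\Gamma',\dot x'\rangle+\langle\Gamma'',\omega\rangle\dot s=\langle b(\psi),u\rangle-\phi(\psi)+O(1/A).\tag{8}$$

Fix $A$ so that the error is below $1/8$. For every loss sufficiently $C^2$-close to $\mathcal R$, the critical point stays unique and nondegenerate, and (8) holds with error below $1/4$.

On $[j-\frac14,j'+\frac14]$, the position therefore increases at a definite speed while $u$ opens all of $b_j,\dots,b_{j'}$. It decreases at a definite speed while $u$ opens none of them. It also increases outside $[1,n]$ when $u^d=1$, and it never falls below $-7/4$.

With probability tending to one, the first $m^{\alpha^d+1}$ steps are regular. We work on this event. By Lemma B.2, the iterates obey the same rules, with error $o(1)$ per $m$ steps. In particular, an open gate cannot be crossed backwards.

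### G.2 The upper bound

Fix $\varepsilon>0$. Any given window of $t=m^{\alpha^i+\varepsilon}/2$ steps contains a pulse of source $i$, of prescribed sign and length at least $l=3m^{\alpha^{i-1}+\varepsilon/2}$, with probability tending to one uniformly in the window.

Indeed, by (2), the block in progress lasts another $t/4$ steps with probability $O(t^{1-\alpha})$. The next $t/L$ blocks take more than $t/4$ steps with probability $O(1/L)$. None of them is as required with probability at most $\exp(-ctl^{-\alpha}/L)$, which tends to zero because $\alpha<2$.

We prove the following by induction on $i$, for every $\varepsilon>0$. Suppose that $b_j,\dots,b_{j'}$ is a copy of $W_i+b$, with $b$ supported on coordinates above $i$. Condition on the sources above $i$, and consider a window of $m^{\alpha^i+\varepsilon}$ steps throughout which they open $b$. Then, with probability tending to one, $\psi\ge j$ at the start implies $\psi\ge j'$ at the end.

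For $i=0$, this holds because the gate stays open. For $i\ge1$, find a positive pulse as above in the first half of the window, and a negative one in the second half. The first third of the positive pulse brings $\psi$ to the start of $W_{i-1}+e_i+b$. By induction and independence, the middle third carries it through that list. The last third brings it to the middle gate $b$, which stays open and prevents it from falling back. The negative pulse carries it through the remaining gates in the same way.

Finally, with probability tending to one, source $d$ has a positive pulse of length at least $3m^{\alpha^{d-1}+\varepsilon/2}$ before time $m^{\alpha^d+\varepsilon}$. Its three thirds take $\psi$ to $1$, then to $n$, and then out of $D$.

### G.3 The lower bound

Consider a copy $b_j,\dots,b_{j'}$ of $W_{i-1}\pm e_i+b$ in the construction, with $b$ supported on coordinates above $i$. An *$i$-crossing* with sign $\pm$ is a time interval during which $\psi$ goes from $j-\frac18$ to $j'+\frac18$, staying between these values up to one step.

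An exit requires a $d$-crossing. For $i\ge2$, each $i$-crossing contains a positive $(i-1)$-crossing followed by a negative one. We obtain a binary tree of crossings, whose signs alternate in time at each level.

Every gate of an $i$-crossing requires source $i$ to have the sign of the crossing. So the crossing meets a pulse of that source and sign, and it never spends $Cm$ consecutive steps outside such pulses. Assign to the crossing the longest such pulse that it meets.

Since signs alternate, the assigned pulses are distinct. The same argument for paths gives $J\ge2^d-1$. Opening the gates in order uses exactly this many pulses, so $J=2^d-1$.

After a pulse ends, its source starts another within $Cm$ steps with conditional probability $\lesssim\delta$. Choose a large fixed $N'$. With probability tending to one, no source has $N'$ consecutive pulses starting before time $m^{\alpha^d}$ and separated by gaps of at most $Cm$. On this event, a crossing completed before that time has duration $\lesssim l$, where $l$ is the length of its assigned pulse.

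The pulse of the positive child precedes that of the negative child. Hence the end of the first and the start of the second both lie inside the parent crossing. Given the parent's pulse and its own length, each child's pulse thus has $\lesssim l$ possible positions.

Now prune the tree below every node of level $i$ whose pulse has length at least $m^{\alpha^{i-1}}$. Sum the bound (7) over all pruned trees with a root of level $i$ and one endpoint of the root pulse fixed. The resulting sums $Q_i$ satisfy $Q_1\lesssim m^{-\alpha}$ and

$$Q_i\lesssim\sum_{l\ge m^{\alpha^{i-1}}}l^{-1-\alpha}+\sum_{l<m^{\alpha^{i-1}}}l^{-1-\alpha}(lQ_{i-1})^2\lesssim m^{-\alpha^i}+m^{(2-\alpha)\alpha^{i-1}}Q_{i-1}^2.$$

By induction, $Q_i\lesssim m^{-\alpha^i}$. If $\tau\le t$, the root pulse starts by time $t$. A union bound gives $\mathbb P(\tau\le m^{\alpha^d-\varepsilon})\to0$ for every $\varepsilon>0$. ∎

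**Remark G.1.** In dimension four, use the gates $W_2+e_4$ on the right. On the left, let $\phi$ level off at $-\frac12$ by $s=-1$. Then interpolate $(b,\phi)$ from $(e_4,-\frac12)$ to $\big((1,1,1,1),-\frac72\big)$, and keep that value for $s\le-\frac32$.

The proof above gives exponent $\alpha^3$ for the right exit. By (8), the left exit requires four simultaneous negative pulses, and it occurs if they overlap for $Cm$ steps. By Lemma B.1, each cycle contains such an overlap with probability $\gtrsim\delta^3$. The count in Section F gives the matching lower bound on the waiting time. The left exit thus has exponent $4\alpha-3$, and $\log\tau/\log m\to\min\{\alpha^3,4\alpha-3\}$ in probability.
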